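# A Modulus of Validity for Modal Mu-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixpoint is the limit of an iteration, and an iteration can be stopped early. If the greatest fixpoints of a valid formula of modal mu-calculus are stopped after $n$ steps, how many steps of its least fixpoints keep it valid? We call this number the *modulus* of the formula and study it for closed guarded formulas. A proof in the cut-free system of Jungteerapanich and Stirling with at most $d\ge 1$ names in each sequent bounds the modulus by $O(n^{d-1})$. We deduce that in this system some formulas need a number of names quadratic in their length. We then show that the exponent of growth of the modulus can be transcendental, and that it is undecidable whether a valid formula has modulus $O(n)$.

## 1 Introduction

There are two familiar ways to prove a greatest fixpoint without supplying an invariant. One proves each of its finite stages separately. The other unfolds it until a goal repeats. Stirling [16] compares the two and, following Jungteerapanich [10], presents a system of the second kind in which names record the unfoldings. In neither approach is there a record of how often a least fixpoint is unfolded.

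In this paper we ask how often that has to be. Given a valid formula $\gamma$, let $M_\gamma(n)$ be the least $m$ such that $\gamma$ remains valid when each $\nu$ is replaced by its $n$th stage and each $\mu$ by its $m$th stage. For closed guarded formulas we prove the following.

* The function $M_\gamma$ is bounded by a polynomial whose degree can be read off the names in a proof of $\gamma$ (Theorem 3).
* There are formulas of length $O(j+k)$ with $k$ greatest fixpoints for which every proof in the system of [16] has a sequent with more than $jk$ names (Theorem 4). That system provides $|\gamma|$ names for each greatest fixpoint, so its supply is optimal up to a constant factor.
* For each rational $\beta>0$ it is undecidable whether a valid $\gamma$ has $M_\gamma(n)=O(n^\beta)$ (Theorem 8).
* There is a valid $\gamma$ with $M_\gamma(n)=n^{\alpha+o(1)}$ where $\alpha$ is transcendental (Theorem 9).

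The last two are the main results. They contrast with size-change termination, where the corresponding exponent is always a computable rational [7].

Section 2 defines the modulus. Section 3 discusses earlier work and recalls the proof system. Names are counted in Section 4, and Section 5 builds formulas with a prescribed rate of growth.

## 2 Modal Mu-calculus and its Stages

Formulas are in positive normal form.

$$\phi ::= \mathtt{tt}\mid \mathtt{ff}\mid P\mid \neg P\mid Z\mid \phi\wedge\phi\mid\phi\vee\phi\mid[a]\phi\mid\langle a\rangle\phi\mid\mu Z.\phi\mid\nu Z.\phi$$

They have their usual meaning in labelled transition systems, which we call *structures*. Bound variables are kept distinct by renaming, $\sigma$ stands for either binder, and $|\phi|$ is the length of $\phi$. A formula is *guarded* if a modality lies between each bound occurrence of a variable and its binder. Our constructions use a single action, whose modalities are written $\Box$ and $\Diamond$.

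The body of $\sigma Z.\phi$ defines a monotone map $f$ on sets of states. The *stage* $\mu^iZ.\phi$ denotes $f^i(\emptyset)$, and $\nu^iZ.\phi$ denotes $f^i$ of the set of all states. To *cut* a binder at $i$ is to replace it with its $i$th stage. We write $\phi[\nu^n,\mu^m]$ for $\phi$ with every $\nu$ cut at $n$ and every $\mu$ cut at $m$. This formula becomes stronger as $n$ grows and weaker as $m$ grows.

**Definition 1.** Let $\gamma$ be closed, guarded and valid. Its *modulus* at $n\ge1$ is
$$M_\gamma(n)=\min\{m\ge 1\mid \gamma[\nu^n,\mu^m]\text{ is valid}\}.$$
Its *degree* is $\limsup_{n\to\infty}\log M_\gamma(n)/\log n$.

The minimum exists by Theorem 3, and $M_\gamma$ is nondecreasing. As all valid formulas are equivalent, the modulus belongs to the formula as written. For instance, $\nu Z.\mu X.[a]Z\vee\langle a\rangle X$, the running example of [16], has modulus $1$. The formula $(\mu X.\Box X)\vee(\nu Y.\Diamond Y)$ has modulus $n$.

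It is often easier to describe an unsatisfiable formula $\delta$ and let $\gamma$ be its *dual*, the positive normal form of $\neg\delta$. Then

$$M_\gamma(n)>m\quad\text{iff}\quad \delta[\mu^n,\nu^m]\text{ is satisfiable.}\tag{1}$$

The *$p$-fold splitting* of $\mu Z.\phi(Z)$ is $\mu Z_1\ldots\mu Z_p.\phi(Z_1\vee\dots\vee Z_p)$. For $\nu$ we use conjunction instead. Splitting preserves guardedness, and it preserves meaning by the diagonal law $\sigma Z_1.\sigma Z_2.\psi(Z_1,Z_2)\equiv\sigma Z.\psi(Z,Z)$.

**Fact 1.** *Cutting the $p$ new binders of a splitting at $i\ge 1$ gives stage $i^p$ of the original fixpoint. Hence, if $\gamma'$ results from $\gamma$ by splitting each $\nu$ $p$-fold and each $\mu$ $q$-fold, then $M_{\gamma'}(n)=\lceil M_\gamma(n^p)^{1/q}\rceil$.*

*Proof.* Let $U_t=f^t(\emptyset)$. We show by induction on $p$ that, for all $t$,
$$\mu^iZ_1\ldots\mu^iZ_p.f(U_t\cup Z_1\cup\dots\cup Z_p)=U_{t+i^p}.$$
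For $p=0$ this is $f(U_t)=U_{t+1}$. For $p>0$ the induction hypothesis gives the successive stages of the outermost binder as $\emptyset,\ U_{t+i^{p-1}},\ U_{t+2i^{p-1}},\dots$. Now take $t=0$. The case of $\nu$ is dual. ∎

## 3 Proof Systems and Rates of Growth

Finite stages entered the proof theory of the logic with Kozen's infinitary rule [12]. They are the premises of the greatest fixpoint rule of Jäger, Kretz and Studer [9]. Kołodziejski and Klin [11] make stages into operators of the logic and interpret them by games with counters. Bounded fixpoints also occur in the theory of regular cost functions [4], where functions are compared up to an arbitrary correction function [5], so that degrees are disregarded. We have not found the growth of the modulus studied in this literature.

The closest quantitative results concern words. Colcombet, Daviaud and Zuleger [7] show that the longest execution of a terminating size-change system with values at most $n$ has length $\Theta(n^\alpha)$ for a computable rational $\alpha$. Pointwise comparison of tropical automata is undecidable [13]. However, comparison up to an affine bound is decidable, both for two min-plus automata [6] and for two max-plus automata [8]. Section 5 shows that, for the modulus, forgetting constant factors does not restore decidability. For Theorem 4 the nearest precedent is the work of Ben-Amram and Lee [2] on lower bounds for size-change ranking functions.

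We now recall the system of [16]. Fix a closed guarded $\gamma$ and list its variables so that each precedes those bound within its scope. Each $\nu$-variable has $|\gamma|$ *names* of its own. In a sequent $w\vdash\Gamma$ the *control* $w$ is a sequence of distinct names, and $\Gamma$ is a set, read disjunctively, of formulas $\phi^u$ annotated with subsequences of $w$. The sequence $u{\restriction}Z$ is $u$ without the names of variables listed after $Z$.

The axioms are $w\vdash\Gamma,P^u,\neg P^v$ and $w\vdash\Gamma,\mathtt{tt}^u$. In the rules the goal is above the line, and $w'$ is $w$ without the names that no longer occur.

$$\frac{w\vdash\Gamma,(\phi\vee\psi)^u}{w\vdash\Gamma,\phi^u,\psi^u}\qquad
\frac{w\vdash\Gamma,(\phi\wedge\psi)^u}{w\vdash\Gamma,\phi^u\quad\ w\vdash\Gamma,\psi^u}\qquad
\frac{w\vdash\Gamma,\langle a\rangle\Delta,[a]\psi^u}{w'\vdash\Delta,\psi^u}$$

$$\frac{w\vdash\Gamma,\mu Z.\phi(Z)^u}{w'\vdash\Gamma,\phi(\mu Z.\phi(Z))^{u\restriction Z}}\qquad
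\frac{w\vdash\Gamma,\nu Z.\phi(Z)^u}{w'z\vdash\Gamma,\phi(\nu Z.\phi(Z))^{(u\restriction Z)z}}$$

$$\text{Thin}\ \frac{w\vdash\Gamma,\phi^u,\phi^v}{w'\vdash\Gamma,\phi^u}\qquad
\text{Reset}_z\ \frac{w\vdash\Gamma,\phi_1^{uzz_1u_1},\dots,\phi_k^{uzz_ku_k}}{w'\vdash\Gamma,\phi_1^{uz},\dots,\phi_k^{uz}}$$

In the $\nu$ rule, $z$ is the first name for $Z$ not in $w$. In Reset$_z$, $k\ge1$, the names $z,z_1,\dots,z_k$ belong to one variable, and $z$ does not occur in $\Gamma$. The system also prescribes which copy Thin keeps and gives priority to Thin and Reset. We shall not use these restrictions.

A *proof tree* for $\gamma$ is a finite tree built with these rules from $\vdash\gamma$ in which each leaf is an axiom or a successful repeat. A leaf is a *successful repeat* if it has an ancestor with the same sequent, its *companion*, and some name that belongs to every control from the companion to the leaf is reset between them.

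**Fact 2** ([10, 16]). *A closed guarded formula is valid iff it has a proof tree.*

## 4 Counting Names

The soundness proof in [16] attaches decreasing ordinals to names. We follow that idea with numbers below $n$, using counters for stages as in [11], and estimate how long the descent can last.

**Theorem 3.** *Suppose a closed guarded $\gamma$ has a proof tree with $N$ nodes in which every control has at most $d\ge1$ names. Then $M_\gamma(n)\le N^{d+1}n^{d-1}$.*

*Proof.* Add an edge from each repeat to its companion. Assume that $\gamma[\nu^n,\mu^m]$ is false at some state. We construct a walk of $m$ steps from the root with the following property:

$(*)$ a name is reset at most $n-1$ times during any one stay in the control.

We then show that such a walk has at most $N^{d+1}n^{d-1}$ nodes, counted with repetition. The theorem follows.

*Constructing the walk.* An *instance* is a pair $(\psi,c)$, where $\psi$ is an occurrence of a subformula in $\gamma$ and $c$ assigns a natural number to each variable whose binder is strictly above $\psi$. It *represents* the closed formula obtained from $\psi$ by repeatedly replacing free variables with their fixpoint formulas. Its *meaning* is that of $\psi[\nu^n,\mu^m]$ when, starting from the outermost, each variable $Z$ bound by some $\sigma Z.\phi$ above $\psi$ is interpreted as $\sigma^{c(Z)}Z.(\phi[\nu^n,\mu^m])$.

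After $t$ steps, at a sequent $w\vdash\Gamma$, we maintain a state $s$ and a number $\mathrm{val}(z)$ for each $z$ in $w$. For each $\phi^u\in\Gamma$ we maintain an instance $(\psi,c)$ representing $\phi$ such that:

(a) the instance is false at $s$;

(b) each name in $u$ belongs to a variable in the domain of $c$;

(c) if a name $z$ for $Z$ occurs in $u$ and is followed there by $j$ further names for $Z$, then $c(Z)+j\le\mathrm{val}(z)$;

(d) $c(Z)\le n-1$ for $\nu$-variables and $c(Z)\ge m-t$ for $\mu$-variables.

These hold at the root. Let $t<m$. By (a) the current sequent is not an axiom. At a repeat we move to the companion with the same data. At $\wedge$ we choose a false conjunct. At the modal rule we move $s$ to an $a$-successor that witnesses the falsity of the box; the bodies of the diamonds are false there too. The cases of $\vee$ and Thin are immediate. Whenever two instances arise for the same annotated formula we keep either one.

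Suppose the fixpoint with variable $Z$ is unfolded. Then $\psi$ is either the subformula $\sigma Z.\phi$ or an occurrence of $Z$. The new instance is $(\phi,c')$, where $c'$ agrees with $c$ on the variables bound above $\sigma Z.\phi$.

In the first case $c'(Z)$ is $n-1$ for $\nu$ and $m-1$ for $\mu$, and by (b) $u$ contains no name for $Z$. In the second case $c'(Z)=c(Z)-1$. Here $c(Z)\ge1$, by (a) for $\nu$ and by (d) for $\mu$. In both cases the meaning is unchanged, and passing to $u{\restriction}Z$ preserves (b). A new name receives the value $n-1$. For older names of $Z$ in $u$, the decrease in $c(Z)$ compensates for the increase in $j$. So (c) is preserved.

At Reset$_z$ we decrease $\mathrm{val}(z)$ by one. In every formula carrying $z$ the number $j$ for $z$ falls from at least $1$ to $0$. So (c) is preserved and $\mathrm{val}(z)$ stays nonnegative. This gives $(*)$.

*Bounding the walk.* We give each edge a *level*. A *reset edge* is an application of Reset$_z$, and its level is the position of $z$ in the control. It deletes only later names, and its level is less than $d$. Any other edge that deletes a name is a *removal edge*, whose level is the least position of a deleted name. The remaining edges have level $d+1$.

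We claim that each closed walk contains a reset edge whose level is less than that of every removal edge on it. First consider a *basic cycle*, from a companion to its leaf and back, and let $z$ witness the success of the leaf. Names are only deleted or appended, so the position of $z$ never increases. It is the same at both ends, so it is constant. Thus the reset of $z$ is as required.

Next, every simple cycle is basic. Its node nearest the root is entered from a leaf below it, and to reach that leaf the cycle must use all the tree edges in between. The edges of a closed walk are therefore a union of basic cycles. Among their witnessing resets, one of least level proves the claim.

Let $L_p$ be the greatest number of nodes in a consecutive part of our walk whose edges all have level at least $p$. By the claim no node repeats when $p=d+1$, so $L_{d+1}\le N$.

Now take such a part for $p\le d$. By the claim it traverses each removal edge of level $p$ at most once. These edges divide it into at most $N$ pieces. Within a piece no name in the first $p$ positions is deleted, so by $(*)$ the piece has at most $n-1$ reset edges of level $p$, and none if $p=d$. Hence $L_d\le NL_{d+1}$, and $L_p\le NnL_{p+1}$ for $p<d$. So $L_1\le N^{d+1}n^{d-1}$. ∎

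With Fact 2 it follows that a valid closed guarded formula with $k\ge1$ $\nu$-variables has degree less than $k|\gamma|$. In the other direction, a large modulus forces many names. The next example is a lexicographic counter whose digits all share one fixpoint.

**Theorem 4.** *For all $j,k\ge1$ there is a valid closed guarded $\gamma$ of length $O(j+k)$, with $k$ $\nu$-variables, such that $M_\gamma(n)\ge n^{jk}$. Every proof tree for $\gamma$ has a control with more than $jk$ names.*

*Proof.* Let $F_1=P$ and $F_{i+1}=P\vee(Q\wedge\Box F_i)$, and put
$$\tau=\mu X.\nu Z.(\neg P\vee\Box^jX)\wedge(\neg Q\vee\Box^jZ),$$
$$\delta=(\nu Y.F_j\wedge\Diamond^jY)\wedge(\nu W.\tau'\wedge\Box W),$$
where $\tau'$ is $\tau$ with $\mu X$ split $k$-fold. The dual $\gamma$ of $\delta$ has the stated length and number of $\nu$-variables.

Suppose $\delta$ holds at a state. Then there is an infinite path, which we divide into rows of $j$ states, such that $\tau$ holds throughout and $F_j$ holds at the start of each row. In each row choose a column where $P$ holds, with $Q$ holding in all earlier columns. Let $i$ be the least column chosen infinitely often. From some row on, each state in column $i$ satisfies $P$ or $Q$, and infinitely many satisfy $P$. Consider the least ordinal stage of $\mu X$ true at these states. From one row to the next it does not increase after $Q$, and it decreases after $P$. This is impossible, so $\gamma$ is valid.

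The bound is trivial for $n=1$. For $n\ge2$ let $b=n^k$ and $m=b^j-1$. Take a path consisting of $m$ rows and one final state. The rows hold the numbers $m,m-1,\dots,1$ in base $b$, most significant digit first. In each row $P$ holds just at the last nonzero digit and $Q$ just at the digits before it. The final state satisfies neither.

Moving $j$ steps from a $Q$-state preserves the digit, and moving $j$ steps from a $P$-state decreases it, unless we reach the final state or leave the path. By induction on $i$, the states with digit $i$ together with the final state form a post-fixed point for $Z$ when $X$ is interpreted as its $i$th stage. Hence they satisfy stage $i+1$ of $\tau$, and stage $b$ holds everywhere. The first state also satisfies stage $m$ of $\nu Y$.

Cutting $\nu Z$ and $\nu W$ only weakens the formula, so by Fact 1 the first state satisfies $\delta[\mu^n,\nu^m]$. By (1), $M_\gamma(n)\ge n^{jk}$. Theorem 3 then gives $d-1\ge jk$ for every proof tree. ∎

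Taking $k=1$ shows that a single greatest fixpoint can need $\Omega(|\gamma|)$ names. Taking $j=k$ gives $\Omega(|\gamma|^2)$. The proof of Theorem 3 is unaffected if we allow arbitrary weakening, erasure of a name throughout a sequent, an unlimited supply of names and continuation past repeats. So the lower bound also holds for these more liberal systems.

## 5 Exact Degrees

Our aim now is to make the degree of a formula perform a computation. We compute with linear recurrences.

**Definition 2.** Fix $r\ge 1$. An *instruction* $\iota$ is a vector $(a_1(\iota),\dots,a_r(\iota))$ of nonnegative rationals. A *program* is a word $\iota_1\dots\iota_J$ of instructions such that $a_o(\iota_i)=0$ whenever $o\ge i$. It computes the numbers
$$y_i=1+\sum_{1\le o\le\min(r,\,i-1)}a_o(\iota_i)\,y_{i-o}\qquad(1\le i\le J).$$
The *value* of a set of programs is the supremum of all numbers computed by its members.

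We shall turn the value of a regular set of programs into a degree. For this we need modalities for regular languages. Let $\mathcal A$ be a finite set of atomic propositions, called *letters*. A path $s_0\dots s_t$ *spells* the word $b_0\dots b_t$ if each $s_i$ satisfies $b_i$. For regular $R\subseteq\mathcal A^+$, the *intended reading* of $[R]\phi$ is that $\phi$ holds at the end of every path from the current state that spells a word of $R$. That of $\langle R\rangle\phi$ is that it holds at the end of some such path.

To express these, write $R=\bigcup_b bR_b$. For each $R_b$ take a regular expression in which the star is never applied to an expression accepting the empty word. Let $[R]\phi=\bigwedge_b(\neg b\vee T_{R_b}(\phi))$, where
$$T_\emptyset(\phi)=\mathtt{tt},\qquad T_\varepsilon(\phi)=\phi,\qquad T_b(\phi)=\Box(\neg b\vee\phi),\qquad T_{EF}(\phi)=T_E(T_F(\phi)),$$
$$T_{E+F}(\phi)=T_E(\phi)\wedge T_F(\phi),\qquad T_{E^*}(\phi)=\mu Z.\phi\wedge T_E(Z).$$
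For $\langle R\rangle\phi$ use $b$ for $\neg b$ and the dual constants, connectives and modality, but keep $\mu$. We call the binders introduced for stars *auxiliary*. They are all guarded least fixpoints.

**Fact 5.** *Whether their auxiliary binders are uncut or cut at some $H$, the formulas $[R]\phi$ and $\langle R\rangle\phi$ imply their intended readings. When cut at $H$, they are equivalent to those readings in any structure where every path has fewer than $H$ edges.*

*Proof.* Use induction on the expression, for all interpretations of $\phi$. The intended reading of a star is a fixpoint, so it contains the least fixpoint and its stages. The body of this fixpoint consults $Z$ only after at least one transition. So, by induction on $t$, all fixpoints and all stages beyond $t$ agree at states from which every path has at most $t$ edges. ∎

Suppose all words of $R$ have at least two letters. An *$R$-link* is a path spelling a word of $R$. An *$R$-chain of length $t$* is a sequence of $t$ links, each starting at the state where the previous one ends. We also speak of chains in a word, viewed as a path. Under the intended readings:

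* $\mu^nX.[R]X$ says that every $R$-chain from the current state has length less than $n$;
* $\nu^mY.\neg e\wedge[S]Y$ says that every $S$-chain from the current state to a state satisfying $e$ has length at least $m$.

The idea of the construction is as follows. A model must write a program along a path, with a block of letters encoding a number for each instruction. After each block there are side branches, or challenges, from which the model must start again. Taking a challenge adds a *cost* to the longest $R$-chain and a *gain* to the shortest $S$-chain. The cost measures the current block and the gain measures an earlier one. As challenges can be repeated, somewhere there is a path on which all of them have cost at most about $n/m$ times their gain. On taking logarithms, these inequalities become the recurrence of Definition 2.

**Proposition 6.** *Let $L$ be a regular set of programs over a finite set of instructions, containing a nonempty program and having finite value $v$. From $L$ one can compute an integer $c\ge1$ and a valid closed guarded $\gamma$ such that, for $\alpha=cv/(1+cv)$,*
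$$M_\gamma(n)\le2n^\alpha+1\quad\text{and}\quad\lim_{n\to\infty}\frac{\log M_\gamma(n)}{\log n}=\alpha.$$

*Proof.* We close $L$ under prefixes, including the empty one, which does not change $v$. Let $I$ be the set of instructions and $k$ a common denominator of their entries. Choose an integer $c\ge1$ that is at least the sum of the entries of each instruction, and let $l=ck$. For each $\iota\in I$ choose *offsets* $o_1(\iota),\dots,o_l(\iota)$ in $\{0,\dots,r\}$, among which each $o\ge1$ occurs exactly $k\,a_o(\iota)$ times.

*Blocks.* In a word $u$ over $\{1,\dots,h\}$, the *$p$-runs* are the possibly empty pieces into which the letters greater than $p$ divide $u$. For $p\ge 1$, the *weight* of a $p$-run is one more than the number of $p$'s in it. This is also the number of $(p-1)$-runs it contains. There is one $h$-run and there are $|u|+1$ $0$-runs. So $|u|+1$ lies between the product, over $p$, of the least weights of $p$-runs and the product of the greatest weights.

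Conversely, given positive integers $W_1,\dots,W_h$, put $u_0=\varepsilon$ and $u_p=(u_{p-1}\,p)^{W_p-1}u_{p-1}$. Every $p$-run of $u_h$ has weight $W_p$, and $|u_h|+1=W_1\cdots W_h$.

A *cell* is a pair $(p,q)$ with $1\le p\le k$ and $1\le q\le l$. A *block* $B$ is a possibly empty word of cells. Let $\mathrm{lo}(B)$ be the least weight of any $p$-run, $1\le p\le k$, in its word of first components. Let $\mathrm{hi}_q(B)$ be the greatest weight of a $q$-run in its word of second components. Then
$$\mathrm{lo}(B)^k\le|B|+1\le\prod_{q=1}^l\mathrm{hi}_q(B).\tag{2}$$
Moreover, if $G^k=W_1\cdots W_l$ for positive integers, there is a block with $\mathrm{lo}(B)=G$ and $\mathrm{hi}_q(B)=W_q$ for all $q$. Inequality (2) extends a standard example for max-plus automata [8].

*Segments.* The alphabet $\mathcal A$ consists of the set $D$ of cells, the set $I$, an end letter $e$, and the set $C$ of *challenges* $?_{q,o}$ for $1\le q\le l$ and $0\le o\le r$. A *segment* is a word
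$$b\,B_1\iota_1\dots B_i\iota_i\,b'$$
where $b\in C$, the $B_j$ are blocks and $\iota_1\dots\iota_i\in L$. Its last letter $b'$ is $e$ or, if $i\ge1$, one of the $l$ challenges $?_{q,o_q(\iota_i)}$. The segments ending in $e$ are *episodes*, and they form a regular set $\mathit{Ep}$. Cost and gain are defined as follows.

| last letter | cost | gain |
|---|---|---|
| $?_{q,o}$ with $o\ge1$ | $\mathrm{hi}_q(B_i)$ | $\mathrm{lo}(B_{i-o})$ |
| $?_{q,0}$ | $\mathrm{hi}_q(B_i)$ | $1$ |
| $e$, with $i\ge1$ | not defined | $\mathrm{lo}(B_i)$ |
| $e$, with $i=0$ | not defined | $1$ |

Let $E_p$ be the set of cells with first component $p$, and $D_q$ the set with second component $q$. We write $E_{<p}$, $E_{\le p}$ and $D_{<q}$ for the corresponding unions. Let $C_q$ be the set of challenges with first index $q$, and $C^{(o)}$ the set with second index $o$. Let $U_p$ consist of the words of $C(D\cup I)^*$ whose last letter is not in $E_{\le p}$. Let $V_p$ consist of the words of
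$$D^*Ie\ \cup\ \bigcup_{o\ge1}(D^*I)^{o+1}C^{(o)}$$
whose first letter is not in $E_{\le p}$. Define the regular sets
$$R=C(D\cup I)^*(D\cup C)\ \cup\ \bigcup_q D_q\,\big(D_{<q}^*D_q\ \cup\ D^*IC_q\big),$$
$$S=Ce\ \cup\ C(D\cup I)^*C^{(0)}\ \cup\ \bigcup_p(U_p\cup E_p)\,E_{<p}^*\,(E_p\cup V_p).$$
Their words have at least two letters and contain challenges only at their ends. Chains from the first position of a segment have these properties.

(i) If the segment ends in a challenge, the longest $R$-chain to its last position has length equal to the cost. In any segment, an $R$-chain to a cell of $B_j$ has length less than $\max_q\mathrm{hi}_q(B_j)$.

(ii) There is an $S$-chain to the last position, and the shortest has length equal to the gain.

For (i), the first link goes directly to the closing challenge or to a cell, say in $D_q$. In the second case the chain proceeds through successive $D_q$-cells of one $q$-run. It can finish at the closing challenge exactly when this run is in $B_i$ and that challenge is in $C_q$. Visiting all the $D_q$-cells of such a run gives a chain whose length is the weight of the run. The direct link accounts for runs of weight $1$.

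For (ii), the first two terms of $S$ give a single link in the two cases where the table has gain $1$. In the other cases only the third term applies. The first link begins with a word of some $U_p$, which ends just before a $p$-run. The chain must then visit precisely the $E_p$-cells of that run, in order. Its last link ends with a word of $V_p$ starting just after the run. Such a word reaches the last position exactly when the run lies in the block given in the table. The length of the chain is the weight of the run, and every $p$-run of that block, for every $p$, gives a chain.

*The formula.* Put
$$\theta=[\mathcal A^*C]\langle\mathit{Ep}\rangle\mathtt{tt}\ \wedge\ \bigwedge_{\iota\in I}[\mathcal A^*\iota]\bigwedge_{q=1}^l\Diamond\,?_{q,o_q(\iota)},$$
$$\delta=\ ?_{1,0}\ \wedge\ \theta\ \wedge\ (\mu X.[R]X)\ \wedge\ (\nu Y.\neg e\wedge[S]Y),$$
and split every auxiliary binder $(k+2)$-fold. Let $\gamma$ be the dual of $\delta$. It is closed and guarded. By Fact 5 a state satisfying $\delta$ would start a path spelling an episode. By (ii) it would then start an $S$-chain to $e$, contrary to the last conjunct. So $\gamma$ is valid.

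*Upper bound.* Suppose $s_0$ satisfies $\delta[\mu^n,\nu^m]$, where $m\ge3$. By Facts 1 and 5 and monotonicity, it still does so when the regular modalities are given their intended readings.

Call a state a *base* if it ends a path from $s_0$ spelling a word of $\mathcal A^*C$. For a base $s$, let $\mathrm{long}(s)$ be the supremum of the lengths of $R$-chains from $s$. Let $\mathrm{short}(s)$ be the least length of an $S$-chain from $s$ to $e$. This exists because every base starts an episode. Put $\rho=2n/m$ and consider the bases with
$$\mathrm{short}(s)\ge m/2+\mathrm{long}(s)/\rho.\tag{3}$$
The state $s_0$ is one, since $\mathrm{long}(s_0)<n$ and $\mathrm{short}(s_0)\ge m$. Choose such an $s$ with $\mathrm{long}(s)$ least.

Take a path from $s$ spelling an episode, with program $\iota_1\dots\iota_J$ and blocks $B_1,\dots,B_J$, and let $G_i=\mathrm{lo}(B_i)$. As $\mathrm{short}(s)\ge m/2>1$, property (ii) gives $J\ge1$ and $G_J\ge m/2$.

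Fix $i\le J$ and $q\le l$. By $\theta$, the state at $\iota_i$ has a successor $s'$ satisfying $?_{q,o_q(\iota_i)}$. It is a base, and the path from $s$ to $s'$ spells a segment. By (i) and (ii), the cost and gain of this segment satisfy
$$\mathrm{long}(s)\ge\text{cost}+\mathrm{long}(s'),\qquad \mathrm{short}(s)\le\text{gain}+\mathrm{short}(s').$$
The cost is positive, so (3) fails for $s'$ by the choice of $s$. Hence
$$\text{gain}\ \ge\ \mathrm{short}(s)-\mathrm{short}(s')\ >\ \big(\mathrm{long}(s)-\mathrm{long}(s')\big)/\rho\ \ge\ \text{cost}/\rho.$$

Thus $\mathrm{hi}_q(B_i)<\rho\,G_{i-o}$ when $o=o_q(\iota_i)\ge1$, and $\mathrm{hi}_q(B_i)<\rho$ when the offset is $0$. All offsets of $\iota_1$ are $0$, so $\rho>1$. Substituting in (2) and taking $k$th roots gives
$$G_i\le\rho^c\prod_{o}G_{i-o}^{\,a_o(\iota_i)},$$
where $o$ ranges as in Definition 2. By induction $G_i\le\rho^{cy_i}$. Therefore $m/2\le(2n/m)^{cv}$, that is, $m\le2n^\alpha$. This inequality is trivial for $m\le2$. So (1) gives $M_\gamma(n)\le2n^\alpha+1$.

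*Lower bound.* Fix a nonempty program $\iota_1\dots\iota_J\in L$ whose last number $y=y_J$ is its greatest. As $L$ is closed under prefixes, these numbers $y$ have supremum $v$. Let $h$ be a common denominator of $y_1,\dots,y_J$. For an integer $t\ge2$ put
$$\rho=t^h,\qquad G_i=\rho^{cy_i},\qquad m=G_J,\qquad n=2\rho m.$$

For each $i$ let $W_q=\rho\,G_{i-o_q(\iota_i)}$ if this offset is positive, and $W_q=\rho$ otherwise. The recurrence for $y_i$ says that $W_1\cdots W_l=G_i^k$. So we can choose $B_i$ with $\mathrm{lo}(B_i)=G_i$ and $\mathrm{hi}_q(B_i)=W_q$. With these blocks, a segment ending in a challenge has gain between $1$ and $m$, and its cost is $\rho$ times its gain.

We build a tree in which every state satisfies exactly one letter and every challenge state has a number, its *credit*. The root is labelled $?_{1,0}$ and has credit $0$.

* A challenge state with credit at least $m$ has a single child, labelled $e$.
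* A challenge state with credit $g<m$ is followed by a path labelled $B_1\iota_1\dots B_J\iota_J\,e$. The state at $\iota_i$ has $l$ further children, labelled $?_{q,o_q(\iota_i)}$. The credit of each is $g$ plus the gain of the segment that it ends.

Credits increase along branches, so the tree is finite, and they are all less than $2m$. Under the intended readings its root satisfies $\theta$. Links contain challenges only at their ends, so a chain from the root stops at every challenge state on its way.

By (ii), an $S$-chain from the root to $e$ has length at least the credit of its last challenge state plus the gain of the final episode. One of these two numbers is at least $m$.

By (i), an $R$-chain from the root to a challenge state of credit $g$ has length at most $\rho g<n$. Any other $R$-chain from the root ends at a cell. Its last challenge state then has credit below $m$, and fewer than $\rho m$ links follow that state. So its length is also less than $n$.

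Finally, a branch has at most $m(Jm^k+1)+1$ edges, which is less than $n^{k+2}$ for large $t$. By Facts 1 and 5 the cut auxiliary binders then give exactly the intended readings. So the root satisfies $\delta[\mu^n,\nu^m]$, and
$$M_\gamma(n)>m=(n/2)^{cy/(1+cy)}.$$
The ratio between the values of $n$ for consecutive $t$ tends to $1$, and $M_\gamma$ is nondecreasing. Hence $\liminf_n\log M_\gamma(n)/\log n\ge cy/(1+cy)$. Taking the supremum over $y$ completes the proof. ∎

Programs have no subtraction, but it can be simulated when the recurrence contracts.

**Definition 3.** An *affine system* over a finite nonempty alphabet $\Sigma$ consists of a vector $z(\varepsilon)$, a linear form $f$ and, for each $a\in\Sigma$, a square matrix $A_a$ and a vector $b_a$. All are rational, and in each row of each $A_a$ the absolute values sum to at most $1/2$. We put $z(aw)=A_az(w)+b_a$. The *value* of the system is $\sup\{f(z(w))\mid w\in\Sigma^+\}$.

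**Proposition 7.** *From an affine system, whose value is $\xi$, one can compute a rational $\kappa>0$ and a regular set of programs with finite value $\kappa+\xi$.*

*Proof.* Choose an integer $K\ge1$ such that the entries of $z(\varepsilon)$ and of each $2b_a$ have absolute value at most $K$. The same then holds for every $z(w)$. Let $\Lambda=K+2$, and represent a vector $z$ by the numbers $\Lambda+z_i$ and $\Lambda-z_i$. They lie between $2$ and $2\Lambda$. If $z'=Az+b$ is a step of the system, then
$$\Lambda\pm z'_i=\Big(\Lambda-\Lambda\sum_j|A_{ij}|\pm b_i\Big)+\sum_j|A_{ij}|\,\big(\Lambda\pm\mathrm{sgn}(A_{ij})z_j\big).$$
The first bracket is at least $\Lambda/2-K/2=1$.

So each new number is a rational constant $t\ge1$ plus a nonnegative combination of earlier numbers. Two instructions compute it. The first is the zero instruction, which computes $1$. The second has coefficient $t-1$ for that result, together with the coefficients of the combination.

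We compute the numbers of each representation in a fixed order. Then one word of instructions $\pi_0$ computes the representation of $z(\varepsilon)$. For each $a$, one word $\pi_a$ passes from the representation of $z(w)$ to that of $z(aw)$. A last word $\pi_f$ computes
$$2\Lambda+\sum_j|f_j|\,\big(\Lambda+\mathrm{sgn}(f_j)z_j\big)=\kappa+f(z),\qquad\text{where }\kappa=2\Lambda+\Lambda\sum_j|f_j|.$$
This number is at least $2\Lambda$, so it is the greatest in its program. The set $\pi_0\{\pi_a\mid a\in\Sigma\}^+\pi_f$ is as required. ∎

Both applications use the squared difference of two encoded words, a device borrowed from undecidability proofs for probabilistic automata (see [3]). For $u\in\{1,2\}^*$ let $\overline u$ be the number with decimal expansion $0.u$. Distinct words give distinct numbers. Given nonerasing morphisms $g,h:\Sigma^*\to\{1,2\}^*$, let $x(w)=\overline{g(w)}$ and $y(w)=\overline{h(w)}$. Then
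$$x(aw)=\overline{g(a)}+10^{-|g(a)|}x(w),$$
and similarly for $y$. Multiplying out, the vector $(x,y,x^2,xy,y^2)$ changes by affine maps whose matrices are nonnegative with row sums at most $0.21$. We may add a sixth coordinate $\eta$ with a rational recurrence $\eta(aw)=\lambda\eta(w)+\lambda_a$, where $0\le\lambda\le1/2$. The result is an affine system with
$$f(z(w))=\eta(w)-\big(x(w)-y(w)\big)^2.\tag{4}$$

**Theorem 8.** *Fix a rational $\beta>0$. Given a valid closed guarded $\gamma$, it is undecidable whether $M_\gamma(n)=O(n^\beta)$, and undecidable whether $\gamma$ has degree at most $\beta$. In neither case are the positive instances recursively enumerable.*

*Proof.* Post's correspondence problem asks, for $g$ and $h$ as above, whether $g(w)=h(w)$ for some nonempty $w$. It is undecidable [15]. Its solvable instances are recursively enumerable, so its unsolvable instances are not.

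Given an instance, let $\ell$ be the greatest length of any $g(a)$ or $h(a)$, and let $\eta(w)=100^{-\ell|w|}$. If $g(w)=h(w)$ then (4) is positive. Otherwise $x(w)-y(w)$ is a nonzero integer multiple of $10^{-\ell|w|}$, so (4) is at most $0$. Hence the value $\xi$ of the system is positive iff the instance is solvable.

Apply Propositions 7 and 6 to obtain $\kappa$, $c$ and a valid $\gamma$, and compute the rational $\alpha_0=c\kappa/(1+c\kappa)$. If the instance is unsolvable then $M_\gamma(n)\le2n^{\alpha_0}+1$. If it is solvable then the degree of $\gamma$ exceeds $\alpha_0$.

Write $\beta/\alpha_0=p/q$ and form $\gamma'$ as in Fact 1. In the first case $M_{\gamma'}(n)=O(n^\beta)$, and in the second the degree of $\gamma'$ exceeds $\beta$. This reduces unsolvability to each of the two problems. ∎

**Theorem 9.** *There is a valid closed guarded $\gamma$ for which $\log M_\gamma(n)/\log n$ converges to a transcendental number.*

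*Proof.* Let $\Sigma=\{1,2\}$, let $g$ be the identity, and let $h(1)=12$ and $h(2)=21$. Let $\mathbf t=t_1t_2\ldots=21121221\ldots$ be the Thue–Morse word, the infinite fixpoint of $h$ beginning with $2$. Put $\eta(\varepsilon)=0$ and $\eta(aw)=(a+\eta(w))/1000$, so that $\eta(w)=\sum_jw_j1000^{-j}$. We show that the value of the system is
$$\xi=\sum_{j\ge1}t_j\,1000^{-j}.$$

If $w$ is a prefix of $\mathbf t$ then so is $h(w)$. For these words (4) is less than $\xi$ and tends to $\xi$ as $|w|$ grows. If $w$ begins with $1$ then $\eta(w)<2/1000<\xi$.

Any other nonempty $w$ first differs from $\mathbf t$ at a position $j$ with $2\le j\le|w|$. Then $h(w)$ agrees with $\mathbf t$ in its first $2(j-1)\ge j$ positions. So $w$ and $h(w)$ first differ at position $j$. The later digits of each contribute between $0$ and $\frac29 10^{-j}$, and therefore
$$\big(x(w)-y(w)\big)^2\ge\big(\tfrac79\big)^2\,100^{-j}>2\cdot1000^{-j}>\eta(w)-\xi.$$
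So (4) is again less than $\xi$.

By a theorem of Mahler [14], the generating series of the Thue–Morse word takes a transcendental value at every nonzero algebraic point of the open unit disc. Hence $\xi$ is transcendental. This also follows from the transcendence of irrational numbers with automatic expansions [1]. Propositions 7 and 6 now give a valid $\gamma$ for which the limit is $c(\kappa+\xi)/(1+c(\kappa+\xi))$. As $c$ and $\kappa$ are positive rationals, this number is transcendental. ∎

## 6 Conclusion

The names in a proof bound the degree of its conclusion, and in the worst case a quadratic number of them is needed. By Theorem 8 no refinement of the notation can make this analysis exact. There is no effective proof system that derives precisely the valid closed guarded formulas with modulus $O(n)$.

We do not know whether the upper limit defining the degree is always a limit. Nor do we know whether the degree can be approximated effectively, which Theorem 8 leaves possible. Finally, the proof of Theorem 3 uses the fact that every formula in a proof comes from its conclusion. It therefore does not determine how many names are needed when a cut rule is added.
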